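# Convergence of the Smoothing Interval Neural Network without Bounded Weights

Claude

*Autonomous unpublished manuscript*

Interval neural networks learn from data that are known only up to lower and upper bounds. Yang and Wu proved that the gradient algorithm for their smoothing interval neural network converges, provided that the weights remain bounded. We remove this assumption without changing the algorithm. For the usual sigmoid activations and inputs of nonzero radius, the error decreases and its gradient tends to zero from every initial point, even when the weights of both layers diverge. The constant learning rate is explicit and of optimal order. We also give necessary and sufficient conditions, on the activation function and on the samples, for a result of this kind. Exactly analyzed examples show that the smoothing cannot be dispensed with.

## 1. Introduction

Measurements with tolerances, daily ranges, and other imprecise records are conveniently stored as intervals, and feedforward networks have been adapted to such data in several ways [1, 2]. In [3], Yang and Wu smoothed the absolute values occurring in the model of [2] and obtained the smoothing interval neural network (SINN). They proved monotonicity of the error and convergence of the gradient to zero, assuming that the weight sequence is bounded. With a further assumption on the stationary points, they proved convergence of the weights.

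Boundedness is a common hypothesis in this subject; see, for instance, [4]. In [5], the SINN was studied with a penalty added to the error function. The assumption on the stationary points can be removed by the Łojasiewicz inequality [6, 7], but this does not remove boundedness. For ordinary networks, boundedness has been proved in special situations, such as constant targets [8] or particular initializations [9]. In [10], interval training was shown to converge for gradient flow on wide networks with small radii. Unbounded gradient *flows* are now well understood [11–13]. For the discrete algorithm, the authors of [11] identify the lack of control over the Hessian as the main obstacle.

However, boundedness cannot be checked before training, and it can be false for a single training sample. In this paper we show that the SINN does not need it. The radius of the output is a sum of positive terms, so a bound on the error bounds each term. Because of the smoothing, each term in turn controls the derivatives of its neuron. The Hessian is therefore bounded on every sublevel set of the error, although these sets are in general unbounded.

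Bounds on a Hessian in terms of the loss are known for classification, where they come from the loss function [14], and a regularizing effect of interval propagation has been studied in [15]. To our knowledge, the bound through the output radius is new, as are the resulting convergence theorem and its converses.

Sections 2–4 fix the notation for intervals, the network, and the algorithm. The theorems are stated in Section 5, and the examples in Section 6. The proofs are collected in the appendix.

## 2. Interval Arithmetic

We write an interval as $A=[a^L,a^U]=\langle a^C,a^R\rangle$, with midpoint $a^C$ and radius $a^R\ge0$. For a real number $k$ and an increasing function $f$,

$$A+B=\langle a^C+b^C,a^R+b^R\rangle,\qquad kA=\langle ka^C,|k|a^R\rangle,\qquad f(A)=[f(a^L),f(a^U)].\tag{2.1}$$

A vector of $N$ intervals is identified with a box $X=\langle x^C,x^R\rangle\subset\mathbb R^N$. It is a *point* if $x^R=0$. Vectors carry the Euclidean norm and matrices the operator norm.

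## 3. Interval Neural Network

The network has $N$ inputs, $M$ hidden neurons with increasing activation $f$, and one linear output. Neuron $m$ has incoming weights $W_m=(w_{m1},\dots,w_{mN})^T$ and outgoing weight $a_m$. All weights together form $W\in\mathbb R^{NM+M}$. The output is

$$Y=\sum_{m=1}^M a_m f\Big(\sum_{i=1}^N w_{mi}X_i\Big),\tag{3.1}$$

evaluated by (2.1). Its formula involves $|w_{mi}|$ and $|a_m|$.

## 4. Smoothing Interval Neural Network

### *4.1. Structure*

Following [3], fix $\mu>0$ and replace the absolute value by

$$\varphi(t)=\begin{cases}-\dfrac{t^4}{8\mu^3}+\dfrac{3t^2}{4\mu}+\dfrac{3\mu}{8},&|t|<\mu,\\[4pt] |t|,&|t|\ge\mu.\end{cases}\tag{4.1}$$

This is a convex $C^2$ function. With $\nu=\varphi(0)=3\mu/8$, it satisfies

$$\max\{|t|,\nu\}\le\varphi(t)\le|t|+\nu,\qquad|\varphi'|\le1,\qquad0\le\varphi''\le1/\nu.\tag{4.2}$$

For an input $X=\langle x^C,x^R\rangle$, put

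$$s_m^\pm=W_m\cdot x^C\pm\sum_{i=1}^N\varphi(w_{mi})x_i^R,\qquad h_m^C=\frac{f(s_m^+)+f(s_m^-)}2,\qquad h_m^R=\frac{f(s_m^+)-f(s_m^-)}2.\tag{4.3}$$

The output of the SINN is $Y=\langle y^C,y^R\rangle$, where

$$y^C=\sum_{m=1}^Ma_mh_m^C,\qquad y^R=\sum_{m=1}^M\varphi(a_m)h_m^R.\tag{4.4}$$

The value $\mu=0$ gives back (3.1). It is allowed only where stated.

### *4.2. Gradient Algorithm*

Let the samples be $X_j=\langle x_j^C,x_j^R\rangle$ and $O_j=\langle o_j^C,o_j^R\rangle$, $1\le j\le J$, and let $\beta\in(0,1)$. The error function and the algorithm are those of [3]:

$$E(W)=\frac12\sum_{j=1}^J\Big(\beta(y_j^C-o_j^C)^2+(1-\beta)(y_j^R-o_j^R)^2\Big),\tag{4.5}$$

$$W^{k+1}=W^k-\eta\nabla E(W^k),\qquad k=0,1,\dots,\tag{4.6}$$

with a constant learning rate $\eta>0$.

## 5. Convergence Theorems for SINN

We consider three conclusions.

(C1) $E(W^{k+1})\le E(W^k)$ for all $k$.

(C2) $\nabla E(W^k)\to0$.

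(C3) $W^k$ converges to a stationary point $W^*$.

Theorem 5.1 of [3] gives (C1) and (C2) under three assumptions: (A1) $f,f',f''$ are bounded; (A2) $\{W^k\}$ lies in a bounded region; (A3) $\eta$ is small in terms of that region. It gives (C3) if, in addition, (A4) the coordinate projections of the stationary set in that region have no interior points.

Our assumptions concern only the activation and the inputs.

(B1) $f\in C^2(\mathbb R)$, $|f|\le B$, $f'>0$, and $|f''|\le\kappa f'$ for some constants $B,\kappa$.

(B2) No input is a point, that is, $\rho=\min_j\|x_j^R\|>0$.

Assumption (B1) is stronger than (A1). It holds for the logistic function and $\arctan$ with $\kappa=1$, and for $\tanh$ with $\kappa=2$. Assumption (B2) allows individual coordinates of radius zero, such as a constant input used for a bias. It holds in the experiment of [3].

Let $\xi=\max_j(\|x_j^C\|+\|x_j^R\|)$ and $o^R=(o_1^R,\dots,o_J^R)^T$. For $c\ge0$, define

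$$K=\xi\Big(2\kappa+\frac1{\nu\rho}\Big),\qquad R(c)=\|o^R\|+\sqrt{\frac{2c}{1-\beta}},\qquad L(c)=JMB^2+3K^2R(c)^2.\tag{5.1}$$

**Theorem 5.1.** *Assume (B1) and (B2). Take any $W^0$, put $L=L(E(W^0))$, and let $0<\eta<2/L$. Then, with $\gamma=\eta(1-\eta L/2)$,*

$$E(W^{k+1})\le E(W^k)-\gamma\|\nabla E(W^k)\|^2,\qquad\sum_{k=0}^\infty\|\nabla E(W^k)\|^2\le\frac{E(W^0)}\gamma.\tag{5.2}$$

*In particular, (C1) and (C2) hold. If $f$ is also real analytic, then exactly one of the following occurs:*

*(i) $\sum_k\|W^{k+1}-W^k\|<\infty$, and (C3) holds;*

*(ii) the hidden weights diverge, that is, $\max_m\|W_m^k\|\to\infty$.*

Thus neither (A2) nor (A4) is assumed, and (A3) becomes a bound that can be computed before training. For (C3), one bounded subsequence of the hidden weights is enough. Both alternatives occur, as Section 6 shows.

We next ask how far (B1) and (B2) are necessary. We say that *property (P)* holds if, for every $c>0$, there is $\eta_c>0$ such that (C1) and (C2) are true whenever $E(W^0)\le c$ and $0<\eta\le\eta_c$. Theorem 5.1 gives (P) with $\eta_c=1/L(c)$.

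For an arbitrary sample set and $w\in\mathbb R^N$, put

$$d(w)=\min\{|w\cdot x|:\ x\in X_j\text{ for some }j\text{ with }x_j^R\ne0\},\tag{5.3}$$

with $d=+\infty$ if all inputs are points.

**Theorem 5.2.** *Let $M\ge2$.*

*(a) Let $f\in C^2(\mathbb R)$ be bounded with $f'>0$, and suppose that $f''/f'$ has finite or infinite limits at $\pm\infty$. Then (P) holds for every sample set satisfying (B2) if and only if $f$ satisfies (B1).*

*(b) Let $f$ be the logistic function or $\tanh$, and let the sample set be arbitrary. Then (P) holds if and only if*

$$d(w)\le|w\cdot x|\quad\text{for every }w\in\mathbb R^N\text{ and every nonzero point input }x.\tag{5.4}$$

For example, (5.4) holds if every point input lies in some input box of nonzero radius. It also holds, whatever the point inputs are, if one such box contains the origin.

The last theorem shows that the bound $2/L$ has the right order simultaneously in $J$, $M$, $\mu$, $\rho$, and the target radii.

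**Theorem 5.3.** *Let $f=\tanh$, $N=1$, $0<\mu\le1$, $0<\rho<1$, and $r\ge\mu$. Let $J,M$ be arbitrary, and take $X_j=\langle1,\rho\rangle$ and $O_j=\langle0,r\rangle$ for all $j$. If*

$$\eta\ge\frac{100}\beta\cdot\frac2{L(0)},$$

*then there are initial points of arbitrarily small error with $E(W^1)>E(W^0)$.*

## 6. Examples

Property (P) asks for one learning rate on a whole sublevel set. The examples below show more: without (B1), (B2), or the smoothing, even a threshold depending on $W^0$ need not exist.

We take $M=N=1$, $\beta=1/2$, and $W=(a,w)$. We say that $\eta$ *fails on a set $V$* if, for Lebesgue almost every $W^0\in V$, at least one of (C1) and (C2) is false.

The first task is to reproduce a single interval.

**Proposition 6.1.** *Let $f=\tanh$, $X_1=O_1=[1,2]$, $0\le\mu\le1/20$, and $V=\{E\le1/400\}$.*

*(a) If $0<\eta\le\mu^2/70$, then (C1)–(C3) hold for every $W^0\in V$, and $E(W^*)=0$.*

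*(b) All but finitely many $\eta>2\mu^2$ fail on $V$. In particular, for the unsmoothed network, all but finitely many $\eta>0$ fail.*

*(c) If the sample is replaced by the two point samples $X_j=O_j=\langle j,0\rangle$, $j=1,2$, then all but finitely many $\eta>0$ fail on $\{E\le1/200\}$.*

These sublevel sets all contain a neighborhood of $(10,1/10)$ that does not depend on $\mu$. The proposition therefore proves an advantage of smoothing of the kind observed numerically in [3], and it places the critical learning rate at the order $\mu^2$.

**Proposition 6.2.** *Let $X_1=[1,2]$, $O_1=[0,1]$, $0<\mu\le1/2$, and $V=\{E\le1/800\}$. In both cases below, $V$ has nonempty interior.*

*(a) Let $f$ be logistic, $W^0\in V$, and $0<\eta<2/L(1/800)$. Then (C1) and (C2) hold, while $a^k\to+\infty$ and $w^k\to-\infty$.*

*(b) Let $f$ be the standard normal distribution function, which satisfies (A1) but not (B1). Then all but finitely many $\eta>0$ fail on $V$.*

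In case (a), the proof shows that $V$ contains no stationary point. Hence no learning rate satisfies (A2) and (A3) together, whereas Theorem 5.1 applies.

## Appendix

Lemmas A.1–A.3 lead to the theorems. Lemmas A.4 and A.5 are needed only for the examples.

**Lemma A.1.** *Under (B1) and (B2), for every $W$, every $j$, and $y\in\{y_j^C,y_j^R\}$,*

$$\|\nabla y\|^2\le MB^2+K^2(y_j^R)^2,\qquad\|\nabla^2y\|\le2K^2y_j^R.\tag{A.1}$$

*Consequently, $\|\nabla^2E(W)\|\le L(c)$ whenever $E(W)\le c$.*

*Proof.* Fix a sample and a neuron, and omit their indices. By (4.2), $s^+-s^-\ge2\nu\rho$. By (B1), $f'(t)\ge f'(s)e^{-\kappa|t-s|}$ for all $s,t$. Integrating from either endpoint and using $1-e^{-x}\ge x/(1+x)$, we get

$$2h^R=\int_{s^-}^{s^+}f'(t)\,dt\ge f'(s^\pm)\int_0^{2\nu\rho}e^{-\kappa t}\,dt\ge f'(s^\pm)\frac{2\nu\rho}{1+2\kappa\nu\rho}.$$

This is the key estimate

$$\xi f'(s^\pm)\le Kh^R.\tag{A.2}$$

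As functions of the incoming weights, $s^\pm$ satisfy $\|\nabla s^\pm\|\le\xi$ and $\|\nabla^2s^\pm\|\le\xi/\nu$. Also $K\ge\kappa\xi+1/\nu$, because $\xi\ge\rho$. Hence

$$\|\nabla(f(s^\pm))\|\le Kh^R,\qquad\|\nabla^2(f(s^\pm))\|\le\xi f'(s^\pm)\Big(\kappa\xi+\frac1\nu\Big)\le K^2h^R.$$

By (4.3), the same two bounds hold for the derivatives of $h^C$ and $h^R$.

Put $z_m=\varphi(a_m)h_m^R>0$, so that $\sum_mz_m=y^R$ and $h_m^R\le z_m/\nu\le Kz_m$. Neuron $m$ contributes $a_mh_m^C$ or $\varphi(a_m)h_m^R$ to $y$. In either case, the derivative in $a_m$ is bounded by $B$, and the gradient in $W_m$ by $Kz_m$. Since $\sum_m z_m^2\le(y^R)^2$, the first inequality in (A.1) follows.

The second derivatives of this contribution in $(a_m,a_m)$, $(a_m,W_m)$, and $(W_m,W_m)$ are bounded in norm by $h_m^R/\nu$, $Kh_m^R$, and $K^2z_m$, respectively. Each bound is at most $K^2z_m$, so the Hessian of the contribution has norm at most $2K^2z_m$. The matrix $\nabla^2y$ is block diagonal with one block for each neuron. This proves the second inequality.

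Now let $E(W)\le c$. The triangle inequality gives

$$\Big(\sum_j(y_j^R)^2\Big)^{1/2}\le R(c).\tag{A.3}$$

Put $e_j=\beta|y_j^C-o_j^C|+(1-\beta)|y_j^R-o_j^R|$. By convexity of the square, $\sum_je_j^2\le2c\le R(c)^2$. Differentiating (4.5) twice and using the Cauchy–Schwarz inequality, we obtain

$$\|\nabla^2E\|\le\sum_j\Big(MB^2+K^2(y_j^R)^2+2K^2y_j^Re_j\Big)\le JMB^2+3K^2R(c)^2.\qquad\square$$

The next two lemmas are standard.

**Lemma A.2.** *Suppose that $\|\nabla^2E\|\le L$ on $\{E\le E(W^0)\}$ and $0<\eta<2/L$. Then (5.2) holds.*

*Proof.* Let $W$ lie in this sublevel set, with $g=\nabla E(W)\ne0$, and put $\psi(t)=E(W-tg)$. Let $t_*$ be the largest number in $[0,\eta]$ such that $\psi\le\psi(0)$ on $[0,t_*]$. It is positive because $\psi'(0)<0$. The Hessian bound applies on this segment, so

$$\psi(t_*)\le\psi(0)-t_*(1-t_*L/2)\|g\|^2<\psi(0).$$

Continuity forces $t_*=\eta$. The case $g=0$ is trivial. Induction gives the first part of (5.2), and summation gives the second. □

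**Lemma A.3.** *Suppose that $E(\bar W)=0$ and $\eta\beta\sum_j(v\cdot\nabla y_j^C(\bar W))^2>2$ for some unit vector $v$. Then there are points $W^0$ arbitrarily close to $\bar W$ with $E(W^1)>E(W^0)$.*

*Proof.* At a zero of $E$ we have $v^T\nabla^2E\,v\ge\beta\sum_j(v\cdot\nabla y_j^C)^2$. So the Hessian has an eigenvalue $\lambda>2/\eta$, with a unit eigenvector $u$. For $W^0=\bar W+tu$,

$$E(W^0)=\tfrac12\lambda t^2+o(t^2),\qquad E(W^1)=\tfrac12(1-\eta\lambda)^2\lambda t^2+o(t^2).\qquad\square$$

*Proof of Theorem 5.1.* Lemmas A.1 and A.2 give (5.2).

Let $f$ be analytic, and suppose that (ii) fails. Then all hidden weights are bounded along some subsequence. For the first sample, $h_m^R$ is a positive continuous function of $W_m$, and $|a_m|h_m^R\le R(E(W^0))$ by (A.3). So the outgoing weights are bounded along the same subsequence. Thus $\{W^k\}$ has an accumulation point $W^*$, which is stationary by (C2).

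We finish with the argument of [6]. The hyperplanes on which a weight equals $\pm\mu$ divide the space into finitely many closed pieces. On each piece, $E$ agrees with a function analytic on the whole space, so $E$ is subanalytic. By [7, Theorem 3.1], a subanalytic $C^1$ function satisfies

$$|E(W)-E(W^*)|^\theta\le C\|\nabla E(W)\|$$

in a ball about each stationary point $W^*$, for some $C>0$ and $\theta\in(0,1)$.

The numbers $\delta_k=E(W^k)-E(W^*)$ decrease to zero. If one of them vanishes, the sequence is constant from then on by (5.2). Otherwise, whenever $W^k$ lies in the ball, concavity and (5.2) give

$$\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\ge(1-\theta)\delta_k^{-\theta}\gamma\|\nabla E(W^k)\|^2\ge\frac{(1-\theta)\gamma}{C\eta}\|W^{k+1}-W^k\|.$$

Start from an index at which $\|W^k-W^*\|$ and $\delta_k$ are sufficiently small. Summing this inequality shows by induction that the sequence stays in the ball and has finite length. Hence (i) holds. Clearly, (i) excludes (ii). □

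*Proof of Theorem 5.2.* (a) Sufficiency follows from Theorem 5.1. Suppose that (B1) fails. Then $|f''/f'|\to\infty$ at one end of the real line, and we let $w$ tend to that end. Since $f'$ is integrable, $\log f'$ must decrease toward that end, at a rate tending to infinity. Integration gives

$$|f(2w)-f(w)|=o(f'(w)).\tag{A.4}$$

Take the single input $X=([1,2],0,\dots,0)$ and the weights

$$W_1=W_2=(w,0,\dots,0)^T,\qquad a_1=-a_2=|f(2w)-f(w)|^{-1},$$

with all other weights zero. For large $|w|$, both $|w|$ and $a_1$ exceed $\mu$. The output is then $\langle0,1+r_0\rangle$, where $r_0$ is the constant contribution of the other $M-2$ neurons. Choose this interval as the target. All these weight vectors are zeros of the same error function, and by (A.4),

$$\frac{\partial y^C}{\partial w_{11}}=\frac{f'(w)+2f'(2w)}{2|f(2w)-f(w)|}\to\infty.$$

By Lemma A.3, for every $\eta>0$, (C1) fails at initial points of arbitrarily small error.

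(b) Write $u\asymp v$ if $u/v$ lies between positive constants independent of the weights. For both activations, $f'(t)\asymp e^{-\kappa|t|}$. Let $I=\{j:x_j^R\ne0\}$. The proof of (A.1) treats one sample at a time, so (A.1) holds for $j\in I$, with $\rho$ defined as the minimum over $I$.

For $j\in I$, the interval $[s_{jm}^-,s_{jm}^+]$ has length at least $2\nu\rho$. By (4.2), its endpoints are within a bounded distance of those of $\{W_m\cdot x:x\in X_j\}$. Integrating $f'$ over it and summing over $j$, we obtain, for $I\neq\emptyset$,

$$\sum_{j\in I}h_{jm}^R\asymp e^{-\kappa d(W_m)}.\tag{A.5}$$

For a point input $x$, the output is $y^C=\sum_ma_mf(W_m\cdot x)$, $y^R=0$. It is linear in $W$ if $x=0$.

Suppose that (5.4) holds. For each nonzero point input $x$, (A.5) gives

$$|a_m|\big(f'+|f''|\big)(W_m\cdot x)\le C|a_m|e^{-\kappa d(W_m)}\le C'\sum_{j\in I}y_j^R.$$

Together with (A.1) and (A.3), this bounds the first and second derivatives of all outputs on each sublevel set. So $\nabla^2E$ is bounded there, and Lemma A.2 gives (P).

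Suppose that (5.4) fails for some $w$. Let $\delta$ be the minimum of $|w\cdot x|$ over the nonzero point inputs, and choose $\sigma$ with $\delta<\sigma<d(w)$. Define $W(t)$ by

$$W_1=W_2=tw,\qquad a_1=-a_2=e^{\kappa\sigma t},$$

with all other weights zero. Put $\Lambda=e^{\kappa(\sigma-\delta)t}$ and let $t\to\infty$.

At $W(t)$ all output midpoints vanish. On the unit ball about $W(t)$, the output radii are uniformly bounded: they vanish if $I=\emptyset$, and otherwise we use (A.5) and the Lipschitz continuity of $d$. On this ball, the first and second derivatives of the outputs are $O(1)$ for $j\in I$, by (A.1), and $O(\Lambda)$ for point inputs. For the point input attaining $\delta$, we have $\|\nabla y^C(W(t))\|\asymp\Lambda$.

Hence, along some sequence $t\to\infty$, the outputs at $W(t)+z/\Lambda$ converge locally in $C^1$ to a nonconstant affine function of $z$. In the same sense,

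$$E_t(z):=E(W(t)+z/\Lambda)\to Q(z)=\tfrac12\|Az-b\|^2,\qquad A\ne0.$$

Choose $z_0$ with $g=\nabla Q(z_0)\ne0$. Since $g$ lies in the range of $A^T$, we have $Ag\ne0$. Thus $Q(z_0-sg)>Q(z_0)$ for some $s>0$.

The step (4.6) with $\eta=s/\Lambda^2$ takes $W(t)+z_0/\Lambda$ to $W(t)+(z_0-s\nabla E_t(z_0))/\Lambda$. For large $t$ in the sequence, this step increases the error. The initial errors stay bounded while $\eta\to0$, so (P) fails. □

*Proof of Theorem 5.3.* Take $w_{11}=0$, and for $m\ge2$ take $a_m=0$ and $w_{m1}=t$. Then $y^C=0$ and $h_1^R=\tanh(\nu\rho)$. As $t\to\infty$, we have $h_m^C\to1$ and $h_m^R\to0$ for $m\ge2$. So for large $t$ we can choose $a_1>\mu$ with $y^R=r$, and then $a_1\to r/\tanh(\nu\rho)$.

Put $z=(r/(\nu\rho))^2\ge1$. Since $\nu\rho\le3/8$, at these zeros of $E$ we have

$$\|\nabla y^C\|^2\to M-1+\frac{4r^2}{\sinh^2(2\nu\rho)}\ge M-1+0.8z.$$

On the other hand, $K\le5/(\nu\rho)$, so

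$$L(0)\le J(M+75z)\le95J(M-1+0.8z).$$

For large $t$ it follows that $\eta\beta J\|\nabla y^C\|^2>2$. Lemma A.3 completes the proof. □

We turn to the examples. Let $M=N=1$, let $f$ be analytic, and put $G(W)=W-\eta\nabla E(W)$. For $\mu=0$, the convention for the gradient on the axes is immaterial.

Call a Borel set $T\subset\mathbb R^2$ *expanding* if, in some orthonormal coordinates, there are $C>0$ and $\lambda>1$ with the following property. Whenever $P,Q\in T$ and $u=P-Q$ satisfies $|u_1|\le|u_2|$, the vector $u'=G(P)-G(Q)$ satisfies

$$|u_1'|\le|u_2'|,\qquad|u_2'|\ge\lambda|u_2|,\qquad\text{and}\qquad|u_2|\le C.\tag{A.6}$$

The next lemma adapts the usual measure-zero argument for unstable fixed points, as in [16], to possibly unbounded sets.

**Lemma A.4.** *For all but finitely many $\eta$, the initial points whose orbits eventually stay in a given expanding set form a null set.*

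*Proof.* Suppose that two distinct points with the same first coordinate have their whole orbits in $T$. By (A.6), the difference of the second coordinates grows geometrically and yet stays bounded, which is impossible. By Fubini's theorem, the set $Z$ of points whose whole orbit lies in $T$ is null.

The lines $a=\pm\mu$ and $w=\pm\mu$ cut the plane into finitely many open rectangles, and $E$ is analytic on each. Fix a point in each rectangle. At that point, $\det(I-\eta\nabla^2E)$ is a polynomial in $\eta$ with constant term $1$. Exclude the finitely many roots of these polynomials. By analyticity, $G$ is then a local diffeomorphism on an open set of full measure, so preimages of null sets are null. Hence $\bigcup_kG^{-k}(Z)$ is null. □

**Lemma A.5.** *Suppose that, for $a>1$ and $w_0<w<w_1$, where $w_0\ge-\infty$,*

$$E=c\big((ap(w)-1)^2+(aq(w))^2\big)\tag{A.7}$$

*with $c>0$ and $C^2$ functions $p>0$ and $q$. Suppose that, as $w\downarrow w_0$,*

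$$p\to0,\qquad q/p\to0,\qquad p',q'=O(1),\qquad\ell:=p'/p\to\infty,\qquad|p''|+|q''|\le2\ell^2p.$$

*Then, for each $\eta>0$, the set $T=\{|ap(w)-1|\le1/10,\ w_0<w<w_2\}$ is expanding when $w_2$ is close enough to $w_0$.*

*Proof.* Define $T'$ like $T$, with $1/5$ in place of $1/10$. For $w_2$ close to $w_0$, we have $a>1$ and $|aq|\le1/5$ on $T'$. There the derivatives

$$E_{aa}=2c(p^2+q^2),\qquad E_{aw}=2c\big((2ap-1)p'+2aqq'\big)$$

are bounded by a constant $C_0$, while

$$\frac{E_{ww}}{2c}\ge(ap')^2-\frac a5\big(|p''|+|q''|\big)\ge\ell^2\,ap\Big(ap-\frac25\Big)\ge\frac{\ell^2}4.$$

Put $\Lambda=\inf_{w_0<w<w_2}\ell(w)$, which tends to infinity as $w_2\downarrow w_0$. Take two points of $T$ with $|\Delta a|\le|\Delta w|$. Then

$$|\Delta\log a|\le|\Delta w|,\qquad|\Delta\log p|\ge\Lambda|\Delta w|,\qquad|\Delta\log(ap)|\le1.$$

Hence $|\Delta\log a|\le|\Delta w|\le1/(\Lambda-1)$. As $p$ is monotone, the segment joining the two points lies in $T'$ when $\Lambda$ is large. Integrating the Hessian along it gives

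$$|u_1'|\le(1+2\eta C_0)|\Delta w|,\qquad|u_2'|\ge\big(\tfrac12\eta c\Lambda^2-1-\eta C_0\big)|\Delta w|.$$

This proves (A.6) for large $\Lambda$. □

*Proof of Proposition 6.1.* On $V$ we have $|y^C-3/2|\le1/10$ and $|y^R-1/2|\le1/10$. Hence $|a|\ge1.4$ and $aw>0$. Since $E(-W)=E(W)$, it suffices to describe the part of $V$ with $a,w>0$. There,

$$h^C=\frac{\sinh3w}{2\cosh s^+\cosh s^-},\qquad\tau(w):=\frac{h^R}{h^C}=\frac{\sinh\varphi(w)}{\sinh3w}\in\Big[\frac14,\frac37\Big].\tag{A.8}$$

Since $t\coth t$ is increasing, $(\log\tau)'\le\coth w-3\coth3w<0$ for all $w>0$. The Jacobian of $(a,w)\mapsto(y^C,y^R)$ is $a(h^C)^2\tau'\ne0$. So the only stationary points in $V$ are zeros of $E$, and these require $\tau(w)=1/3$. Note also that $\tau\to0$ as $w\to\infty$.

*The case $\mu>0$.* Here $\tau(0+)=\infty$ and $\tau(\mu)<1/3$. Thus $V$ is compact and has exactly two stationary points $\pm W^*$, with $0<w^*<\mu$. An orbit from $V$ satisfying (C1) and (C2) has steps tending to zero, so it converges to one of them.

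In (5.1) we have $K\le11.1/\mu$ and $R(1/400)=0.6$, so $L(1/400)<140/\mu^2$. Theorem 5.1 now gives (a).

For $0<w<\mu$ we have $|s^\pm|\le2\mu$, and the derivatives of $s^\pm$ are positive with sum $3$. By (A.8), $(\log h^C)'\ge1/\mu-6\mu$. Therefore, at $W^*$,

$$E_{ww}\ge\frac12\Big(\frac32\Big)^2\Big(\frac1\mu-6\mu\Big)^2>\frac1{\mu^2},\qquad E_{aa}\le\frac12.$$

The eigenvalues of the Hessian thus satisfy $0\le\lambda_1\le1/2$ and $\lambda_2>1/\mu^2$. If $\eta>2\mu^2$, then $|1-\eta\lambda_2|>\max\{1,|1-\eta\lambda_1|\}$. By continuity of the Hessian, small discs about $\pm W^*$ are expanding in the eigenvector coordinates. Lemma A.4 gives (b).

*The case $\mu=0$.* Now $\tau<1/3$, so $V$ contains no stationary point. The set $V\cap\{|w|\ge\varepsilon\}$ is compact for each $\varepsilon>0$. An orbit from $V$ satisfying (C1) and (C2) must therefore have $w^k\to0$. The sign of $a^k$ is eventually constant, because the steps tend to zero.

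For $a,w>0$,

$$E=\tfrac18\big((a\tanh w-1)^2+(a\tanh2w-2)^2\big).\tag{A.9}$$

This has the form (A.7), with

$$c=\frac58,\qquad p=\frac{\tanh w+2\tanh2w}5,\qquad q=\frac{2\tanh w-\tanh2w}5.$$

These functions are analytic at $0$, with $p=w+O(w^3)$ and $q=O(w^3)$. So Lemma A.5 applies with $w_0=0$. Moreover, $E\le1/400$ implies $|ap-1|\le1/10$. The orbit thus stays eventually in $T$ or in $-T$, and Lemma A.4 gives (b).

In (c), for any $\mu$, the error is twice the right side of (A.9) on the whole plane, and $E\le1/200$ forces $aw>0$. The preceding case therefore applies with the learning rate doubled. □

*Proof of Proposition 6.2.* Both activations are log-concave, take values in $(0,1)$, and satisfy $f(-1)>1/9$.

On $V$, the endpoints of the output satisfy $|y^L|\le1/10$ and $|y^U-1|\le1/10$. Since $y^C>0$ and $y^U<\varphi(a)$, we get $a=\varphi(a)>0.9$. Then

$$f(s^-)<\frac{f(s^-)}{f(s^+)}=\frac{y^L}{y^U}\le\frac19,$$

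so $s^-<-1$. The function $s^-$ increases with $w$ and equals $-2\mu\ge-1$ at $w=-\mu$. Hence $w<-\mu$ on $V$.

For $a>\mu$ and $w<-\mu$, the error has the form (A.7) with $c=1/8$, $p=f(w)$, and $q=f(2w)$. Since $q/p\to0$ as $w\to-\infty$, the set $V$ has nonempty interior. Log-concavity gives $(q/p)'>0$, so the map $(a,w)\mapsto(ap,aq)$ has nonzero Jacobian. As $q>0$, the error does not vanish. Thus $V$ contains no stationary point.

Each set $V\cap\{w\ge-t\}$ is compact. So (C1) and (C2) force $w^k\to-\infty$ and $a^k\ge0.9/f(w^k)\to\infty$. Together with Theorem 5.1, this proves (a).

For the normal distribution function and $w<0$, we have $\ell=p'/p>|w|$. Hence $p''=|w|p'\le\ell^2p$, and $q''=o(p'')$ as $w\to-\infty$. The other hypotheses of Lemma A.5 are immediate, with $w_0=-\infty$. Every orbit from $V$ satisfying (C1) and (C2) stays eventually in $T$, so Lemma A.4 proves (b). □
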